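# Sharp Null Tail Probabilities for the $L_1$ Test of Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_1$ test of independence compares the joint empirical distribution with the product of its marginals on a finite partition. Gretton and Györfi bounded the null tail of this statistic and gave a central limit theorem for it. Both results are sharpened here by non-asymptotic inequalities. The first has at once the smallest possible threshold constant, $\sqrt{2/\pi}$ in place of $\sqrt{2\ln 2}$, and the exact large deviation exponent. The second is a Cramér-type theorem for arbitrary margins: the standardized tail at $x$ equals the normal tail up to a factor $\exp(O(\delta(1+x)^3))$, for $x$ up to order $1/\delta$. The quantity $\delta$ is observable, and has order $(mm')^{-1/2}$ for a balanced $m\times m'$ table with many observations per cell. These results yield strongly consistent tests with lower thresholds, and tests whose Type I error has relative accuracy even at very small levels.

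## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a random vector in $\mathbb R^d\times\mathbb R^{d'}$ with law $\nu$ and marginals $\mu_1,\mu_2$. The problem is to test
$$\mathcal H_0:\ \nu=\mu_1\times\mu_2 \tag{1}$$
without a model for $\nu$.

Gretton and Györfi (2009) partition the two spaces into $m$ and $m'$ cells, and use the $L_1$ distance $L_n$ between the empirical table and the product of its margins. Their Theorem 1 is an exponential tail bound. It gives a *strongly consistent* test, one that almost surely errs only finitely often, with threshold about $\sqrt{2\ln2}\,\sqrt{mm'/n}$. Their Theorem 3 states asymptotic normality, with no rate and with a centering that depends on $\nu$.

We improve both theorems. Theorem 1 below implies their bound for every choice of parameters, and neither its leading constant nor its exponent can be improved. Our main result, Theorem 4, treats the smaller deviations that lie beyond the reach of such a bound. It determines the tail probability with a *relative* error estimate. For balanced tables it applies from the center of the distribution out to deviations of the order of the mean. We also show that the $\alpha$-level threshold of Gretton and Györfi can have Type I error tending to one under their hypotheses, and we give a valid replacement.

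The $L_1$ statistic was first studied for goodness of fit. Beirlant, Györfi and Lugosi (1994) proved its asymptotic normality, and Beirlant et al. (2001) found its large deviation rate. Biau and Györfi (2005) treated homogeneity. For independence, Berrahou and Douge (2012) state a large deviation limit for a histogram statistic, with a rate equivalent to $\varepsilon^2/2$ as $\varepsilon\to0$. Berrahou, Bouzebda and Douge (2021) prove asymptotic normality of a kernel version. Other statistics attain minimax rates up to constants (Berrett et al., 2021; Diakonikolas et al., 2021), which is a different question from the accuracy of null probabilities.

Moderate deviations for one-way multinomial statistics are classical (see Kallenberg, 1985). A two-way table is harder because its cells are tied by $m+m'$ constraints. Barbour and Röllin (2019) obtain normal approximation for local statistics in the related configuration model. Chen, Fang and Shao (2013) and Zhang (2023) derive Cramér-type theorems from Stein identities, given control of a random variance term. The main new step here is a concentration inequality that provides such control for tables with arbitrary margins. To our knowledge, no relative error estimate for $L_n$ was previously available.

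Section 2.1 gives the large deviation bound and its test. Section 2.2 gives the Cramér-type theorem and its tests, and Section 3 concludes. The longer proofs are in the appendices.

## 2. $L_1$-based statistic

Take partitions $\{A_1,\dots,A_m\}$ of $\mathbb R^d$ and $\{B_1,\dots,B_{m'}\}$ of $\mathbb R^{d'}$, which may change with $n$. By symmetry we assume $m'\le m$. Let $I_k$ and $J_k$ be the labels of the cells containing $X_k$ and $Y_k$. The *table* consists of the counts $N_{ij}=\#\{k:I_k=i,\ J_k=j\}$, and its *margins* are the row sums $r_i$ and column sums $r'_j$. Put
$$p_i=\frac{r_i}n,\qquad q_j=\frac{r'_j}n,\qquad \lambda_{ij}=np_iq_j,\qquad L_n=\frac1n\sum_{i,j}|N_{ij}-\lambda_{ij}|. \tag{2}$$

Let $\mathbf P_*$ be the law under which $(I_k)$ and $(J_k)$ are independent, uniformly random arrangements with the given margins. Under $\mathcal H_0$ this is the conditional law of the labels given the margins. Results for $\mathbf P_*$ therefore also cover partitions built from the two unordered marginal samples. In results for the unconditional law $\mathbf P$, the partitions are deterministic.

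We refer to the following conditions of Gretton and Györfi:
$$mm'/n\to0, \tag{3}$$
$$\max_i\mu_1(A_i)\to0,\qquad \max_j\mu_2(B_j)\to0, \tag{4}$$
$$\text{in both partitions, the largest diameter of a cell meeting any fixed ball tends to }0. \tag{5}$$

The letter $K$ denotes a positive absolute constant that may change from line to line. If $N$ is a sum of independent Bernoulli variables and has variance $v$, then
$$\Big|\,\mathbf E|N-\mathbf EN|-\sqrt{2v/\pi}\,\Big|\le1. \tag{6}$$
Indeed, a sum of independent centered variables $\xi_k$ with total variance $v$ is within Wasserstein distance $\sum_k\mathbf E|\xi_k|^3/v$ of $\mathcal N(0,v)$ (Goldstein, 2010). Every hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982).

### 2.1 Strongly consistent test

Gretton and Györfi (2009, Theorem 1) showed that under $\mathcal H_0$,
$$\mathbf P\{L_n>\varepsilon_1+\varepsilon_2+\varepsilon_3\}\le2^{mm'}e^{-n\varepsilon_1^2/2}+2^me^{-n\varepsilon_2^2/2}+2^{m'}e^{-n\varepsilon_3^2/2}. \tag{7}$$

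Write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version. Our bound involves the function of Vajda (1970),
$$g(\varepsilon)=\inf_{0<a\le1-\varepsilon/2}\mathrm{kl}(a+\varepsilon/2,\,a)\quad(0\le\varepsilon<2),\qquad g(\varepsilon)=\infty\quad(\varepsilon\ge2).$$
Joint convexity of $\mathrm{kl}$ makes $g$ convex and nondecreasing, and data processing gives $\mathrm{KL}(P,Q)\ge g(\|P-Q\|_1)$. Pinsker's inequality gives $g(\varepsilon)\ge\varepsilon^2/2$, and the choice $a=1/2$ shows that $g(\varepsilon)\sim\varepsilon^2/2$ at zero.

**Theorem 1** *Let*
$$b_n=\min\left\{1,\ \sqrt{\frac2\pi}+\sqrt{\frac{mm'}n}\right\}\sqrt{\frac{mm'}n}+2\sqrt{\frac{m'}n}.$$
*For all margins and all $\varepsilon>0$,*
$$\mathbf P_*\{L_n\ge b_n+\varepsilon\}\le e^{-ng(\varepsilon)}\le e^{-n\varepsilon^2/2}.$$
*In particular, the same bound holds for $\mathbf P$ under $\mathcal H_0$.*

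**Proof** We adapt the coupling method of Marton (1996). Suppose that $E=\{L_n\ge b_n+\varepsilon\}$ has positive probability, and let $Q=\mathbf P_*(\cdot\mid E)$. The pairs $(I_k,J_k)$ are exchangeable under $Q$.

Given the first $k-1$ pairs, let $\nu^k$ be the law of the $k$th pair under $Q$, and let $p^k,q^k$ be the empirical distributions of the unused labels. The corresponding conditional law under $\mathbf P_*$ is $p^k\times q^k$. The chain rule and Jensen's inequality give
$$-\ln\mathbf P_*(E)=\sum_k\mathbf E_Q\mathrm{KL}(\nu^k,p^k\times q^k)\ge ng(\theta),\qquad \theta=\frac1n\sum_k\mathbf E_Q\|\nu^k-p^k\times q^k\|_1 .$$
It remains to show that $\theta\ge\varepsilon$.

By exchangeability, the first marginal of $\nu^k$ is $p^k$. Generate the pairs in order. Given the past and $I_k$, couple $J_k$ maximally with a variable $J'_k$ of law $q$. Given the past, $(I_k,J'_k)$ then has law $p^k\times q$, and $J_k\ne J'_k$ with probability $\frac12\|\nu^k-p^k\times q\|_1$.

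Thus the $J'_k$ are i.i.d. and independent of $(I_k)$, so the table of the pairs $(I_k,J'_k)$ has binomial$(r_i,q_j)$ entries $\tilde N_{ij}$. Each disagreement changes the table by 2 in $\ell_1$ norm. Hence
$$b_n+\varepsilon\le\mathbf E_QL_n\le\frac1n\sum_{i,j}\mathbf E|\tilde N_{ij}-\lambda_{ij}|+\theta+\frac1n\sum_k\mathbf E_Q\|q^k-q\|_1 .$$

By the Cauchy–Schwarz inequality and (6),
$$\mathbf E|\tilde N_{ij}-\lambda_{ij}|\le\min\big\{\sqrt{\lambda_{ij}},\ \sqrt{2\lambda_{ij}/\pi}+1\big\},\qquad \sum_{i,j}\sqrt{\lambda_{ij}}\le\sqrt{nmm'}.$$
Under $Q$ the sequence $(J_k)$ is still a uniform arrangement, so $\mathbf E_Q\|q^k-q\|_1\le\sqrt{m'/(n-k+1)}$. These bounds sum over $k$ to at most $2\sqrt{nm'}$. We obtain $b_n+\varepsilon\le b_n+\theta$. ■

Theorem 1 implies (7). Indeed, if the right side of (7) equals $e^{-\ell}<1$, then $\varepsilon_1>\sqrt{mm'/n}$ and
$$\varepsilon_2+\varepsilon_3\ge2\sqrt{(2m'\ln2+2\ell)/n}\ge2\sqrt{m'/n}+\sqrt{2\ell/n},$$
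so that $\varepsilon_1+\varepsilon_2+\varepsilon_3>b_n+\sqrt{2\ell/n}$. The next result shows that both $g$ and $\sqrt{2/\pi}$ are optimal.

**Proposition 2** *Assume $\mathcal H_0$, (3) and (4).*

*(i) If $\varepsilon_n/\sqrt{mm'/n}\to\infty$ and $\varepsilon_n\to\varepsilon_0\in[0,2)$, then $\ln\mathbf P\{L_n>\varepsilon_n\}\sim-ng(\varepsilon_n)$.*

*(ii) If the cells of each partition are equiprobable, then $L_n/\sqrt{mm'/n}\to\sqrt{2/\pi}$ in probability.*

**Proof** (i) Since $b_n=o(\varepsilon_n)$, Theorem 1 gives the upper bound. For the lower bound, generate the labels from uniform points $\xi,\xi'$ of the circle $\mathbb R/\mathbb Z$, cut into arcs of lengths $\mu_1(A_i)$ and $\mu_2(B_j)$ respectively.

Fix a small $\eta>0$. If $\varepsilon_0=0$, put $\varepsilon'=(1+\eta)\varepsilon_n$ and $a=1/2$. Otherwise put $\varepsilon'=(1+\eta)\varepsilon_0$, and fix $a$ attaining $g(\varepsilon')$ within a factor $1+\eta$. Let $Q$ be the law of $n$ independent pairs with density
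$$1+\frac{\varepsilon'}{2a(1-a)}\big(\mathbf 1\{\xi-\xi'\in[0,a]\}-a\big).$$

This density has uniform marginals, and its $L_1$ distance from 1 is $\varepsilon'$. By (4), the distance on the grid is $(1-o(1))\varepsilon'$. Under $Q$, the statistic $L_n$ differs from the grid distance by at most $3\sqrt{mm'/n}$ in mean. So $E=\{L_n>\varepsilon_n\}$ has $Q(E)\to1$. Data processing gives
$$-Q(E)\ln\mathbf P(E)\le n\,\mathrm{kl}(a+\varepsilon'/2,a)+\ln2 .$$
As $ng(\varepsilon_n)\to\infty$, the claim follows on letting $\eta\to0$.

(ii) Let $L_n^0=\sum_{i,j}|N_{ij}/n-1/(mm')|$. The triangle inequality gives $\mathbf E|L_n-L_n^0|\le2\sqrt{m/n}$, and the Efron–Stein inequality gives $\operatorname{var}L_n^0\le2/n$. Therefore
$$L_n=\frac{mm'}n\,\mathbf E|N_{11}-\mathbf EN_{11}|+O_{\mathbf P}\big(\sqrt{m/n}\big), \tag{8}$$
where $N_{11}$ is binomial$(n,1/(mm'))$. Now use (6), (3) and $m'\to\infty$. ■

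**Corollary 3** *Fix $c>2$, and reject $\mathcal H_0$ when $L_n>b_n+\sqrt{c\ln n/n}$. Under $\mathcal H_0$, for any partitions, the test a.s. rejects only finitely often. If $\nu\ne\mu_1\times\mu_2$ and (3) and (5) hold, it a.s. accepts only finitely often.*

**Proof** Under $\mathcal H_0$ the rejection probability is at most $n^{-c/2}$, which is summable. Under the alternative, (3) and (5) give $\liminf L_n>0$ a.s. (Gretton and Györfi, 2009, eq. (10)), while the threshold tends to zero. ■

The earlier test required both $m/\ln n\to\infty$ and $m'/\ln n\to\infty$, and neither is needed here. When (3) holds and $mm'/\ln n\to\infty$, the new threshold is asymptotic to $\sqrt{2/\pi}\,\sqrt{mm'/n}$. The constant thus drops from about 1.177 to about 0.798.

### 2.2 Asymptotic $\alpha$-level test

Theorem 3 of Gretton and Györfi (2009) states that under $\mathcal H_0$, (3) and (4), $\sqrt n(L_n-C_n)$ converges in law to $\mathcal N(0,1-2/\pi)$ for some constants $C_n$ depending on $\nu$. We standardize by functions of the observed margins:
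$$\bar L_n=\mathbf E_*L_n,\qquad \sigma_n^2=n\operatorname{var}_*L_n,\qquad U_n=\frac{\sqrt n\,(L_n-\bar L_n)}{\sigma_n}.$$
The mean is a sum of one-dimensional hypergeometric expectations, and (19) below is an exact formula for the variance. Neither requires resampling. With $p_{\max}=\max_ip_i$ and $q_{\max}=\max_jq_j$, define
$$\delta_n=\frac1{\sigma_n^2}\sqrt{\frac1n+p_{\max}q_{\max}},$$
and set $\delta_n=\infty$ if $\sigma_n=0$.

**Theorem 4** *There is an absolute constant $K_0$ with the following property. For all $n$, all margins, and all $x\ge0$ with $K_0\delta_n(1+x)\le1$,*
$$\left|\ln\frac{\mathbf P_*\{U_n>x\}}{1-\Phi(x)}\right|\le K_0\,\delta_n(1+x)^3, \tag{9}$$
*where $\Phi$ is the standard normal distribution function. The same holds for $-U_n$.*

The proof is in Appendix A. Using (9) for $x\le\delta_n^{-1/3}$, and monotonicity beyond that point, also gives $\sup_x|\mathbf P_*\{U_n\le x\}-\Phi(x)|\le K\delta_n$. The size of $\delta_n$ is governed by the following result, proved in Appendix B.

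**Proposition 5**

*(i) For all margins, $\sigma_n\le2$ and*
$$|\sigma_n^2-(1-2/\pi)|\le K\big(p_{\max}+q_{\max}+\sqrt{mm'/n}\big).$$

*(ii) For each $\eta>0$ there is $c_\eta>0$ such that $\sigma_n\ge c_\eta$ whenever*
$$mm'\le n/\eta,\qquad p_{\max}+m/n\le1-\eta,\qquad q_{\max}+m'/n\le1-\eta.$$

*(iii) Under $\mathcal H_0$, (3) and (4), $\sqrt n(\bar L_n-\mathbf EL_n)\to0$ in probability.*

Since $\mathbf E\sum_i(p_i-\mu_1(A_i))^2\le1/n$, we have $p_{\max}=\max_i\mu_1(A_i)+O_{\mathbf P}(n^{-1/2})$, and likewise for $q_{\max}$. Thus Theorem 4, with (i) and (iii), contains the earlier limit theorem.

Suppose next that (3) holds, $m'\to\infty$, $p_{\max}=O(1/m)$ and $q_{\max}=O(1/m')$. Then $\delta_n$ has order $(mm')^{-1/2}$, and the ratio in (9) tends to one for $x=o((mm')^{1/6})$. This is the range that Cramér's theorem gives for $mm'$ independent summands. Moreover,
$$\ln\mathbf P_*\{L_n>\bar L_n+\varepsilon_n\}\sim-\frac{n\varepsilon_n^2}{2(1-2/\pi)}\qquad\text{if}\quad n^{-1/2}\ll\varepsilon_n\ll\sqrt{mm'/n}.$$
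This exponent is about 2.75 times the exponent $n\varepsilon_n^2/2$ that Proposition 2 gives for $\sqrt{mm'/n}\ll\varepsilon_n\ll1$.

**Corollary 6** *Let $0<\alpha\le1/2$ and $z=\Phi^{-1}(1-\alpha)$. Reject $\mathcal H_0$ when $L_n>\bar L_n+z\sigma_n/\sqrt n$.*

*(i) If $K_0\delta_n(1+z)\le1$, the Type I error given the margins is within a factor $\exp(K_0\delta_n(1+z)^3)$ of $\alpha$.*

*(ii) Fix $\alpha$. Suppose that $mm'=O(n)$ and $m=o(n)$, that both maxima in (4) stay bounded away from one, and that their product tends to zero. Then the Type I error tends to $\alpha$.*

*(iii) For fixed $\alpha$, the test is consistent under (3) and (5).*

**Proof** Part (i) is (9). In (ii), Proposition 5(ii) gives $\delta_n\to0$ in probability, and we apply bounded convergence. In (iii), the threshold is at most $\sqrt{mm'/n}+2z/\sqrt n\to0$, while $\liminf L_n>0$ a.s. under the alternative. ■

Part (ii) weakens both (3) and (4). It permits a bounded average count per cell, and one of the variables may be discrete.

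The exact centering is needed. Corollary 4 of Gretton and Györfi (2009) uses the threshold $\sqrt{2mm'/(\pi n)}+z\sqrt{(1-2/\pi)/n}$. Take equiprobable cells with $m=m'=\lfloor\sqrt{n/\lambda}\rfloor$, where $\lambda-\frac12$ is a fixed large integer. That threshold tends to $\sqrt{2/(\pi\lambda)}$. The derivation of (8) did not use (3), so with $\Pi$ a Poisson$(\lambda)$ variable, Stirling's series gives
$$L_n\xrightarrow{\mathbf P}\frac{\mathbf E|\Pi-\lambda|}\lambda=\frac{2e^{-\lambda}\lambda^{\lambda-1/2}}{(\lambda-\frac12)!}=\sqrt{\frac2{\pi\lambda}}\,\exp\Big(\frac1{24\lambda}+O(\lambda^{-3})\Big).$$
The rejection probability therefore tends to one. By a diagonal argument this persists when $\lambda=\lambda_n\to\infty$ slowly enough, in which case (3) and (4) both hold.

Because (9) controls relative error, it also refines the strongly consistent test.

**Corollary 7** *Fix $c>2$. Reject when the test of Corollary 3 does, and also when*
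$$\delta_n\le1/\ln n\qquad\text{and}\qquad L_n>\bar L_n+\sigma_n\sqrt{c\ln n/n}.$$
*Both conclusions of Corollary 3 remain valid. If $c<2$, there are a null distribution and partitions satisfying (3) and (4) for which the added rule a.s. rejects infinitely often.*

**Proof** On $\{\delta_n\le1/\ln n\}$, (9) shows that the added rule has conditional null rejection probability $n^{-c/2+o(1)}$, uniformly in the margins. For $c>2$ this is summable.

For $c<2$, let $X$ and $Y$ be independent and uniform on $[0,1]$. At stage $n$, read the labels from a block of $\lfloor\frac14\log_2n\rfloor$ binary digits, using disjoint blocks for different $n$. The tables at different stages are then independent, and $\mathbf P\{\delta_n\le1/\ln n\}\to1$ by Proposition 5(i). The second Borel–Cantelli lemma applies. ■

## 3. Conclusion

We have obtained a large deviation bound for $L_n$ with optimal leading constant and exponent, and a normal approximation with relative error for arbitrary margins. The latter supports both an $\alpha$-level test and a strongly consistent test.

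Some questions remain. We have not evaluated $K_0$, nor identified the exact exponent for deviations that are a constant multiple of $\sqrt{mm'/n}$. The partitions that show sharpness in Corollary 7 do not satisfy (5), and nested partitions may allow a lower threshold.

## Appendix A. Proof of Theorem 4

We use Stein's method, with an antisymmetric function as in Chatterjee (2007). The obstacle is that the resulting variance term involves the signs of $N_{ij}-\lambda_{ij}$. Exchanging two labels can move it by an amount of order $\lambda_{ij}$, so ordinary bounded difference inequalities are too weak. Lemma 8 charges such a jump once per cell rather than once per observation.

In this appendix $\mathbf P$ and $\mathbf E$ stand for $\mathbf P_*$ and $\mathbf E_*$. Cells are written $a=(i,j)$, and $\Lambda=1+\max_a\lambda_a$. Thus $\delta:=\delta_n=\sqrt{n\Lambda}/(n\sigma_n^2)$.

A *swap* $\tau=\{k,l\}$ exchanges $J_k$ and $J_l$. It changes either no count, or exactly four counts by $\pm1$. Put $\nabla_\tau F=F\circ\tau-F$ and $\mathcal A=n^{-1}\sum_\tau\nabla_\tau$. Each swap is a measure-preserving involution, so
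$$-\mathbf E\{F'\mathcal AF\}=\frac1{2n}\sum_\tau\mathbf E\{\nabla_\tau F\,\nabla_\tau F'\}. \tag{10}$$

Write $\Delta\varphi(y)=\varphi(y+1)-\varphi(y)$. Consider a cell with margins $r,r'$ and mean $\lambda$. Counting swaps shows that $\mathcal A$ acts on functions of its count by
$$\mathcal A\varphi(y)=\beta(y)\Delta\varphi(y)-\gamma(y)\Delta\varphi(y-1), \tag{11}$$
where
$$\beta(y)=\frac{(r-y)(r'-y)}n\le\lambda,\qquad \gamma(y)=\frac{y(n-r-r'+y)}n\le y,\qquad \beta(y)-\gamma(y)=\lambda-y.$$
This is an irreducible birth and death generator on the range of the count.

**Lemma 8** *Let the $u_a$ be nondecreasing functions with values in $[0,1]$. Let $F$ be a function of the table such that, for every swap $\rho$,*
$$|\nabla_\rho F|\le1+\sum_a\lambda_a|\nabla_\rho u_a(N_a)|. \tag{12}$$
*If the event $E$ is determined by the table and $\ell=\ln(e/\mathbf P(E))<\infty$, then*
$$\mathbf E\{|F-\mathbf EF|\mid E\}\le K\big(\sqrt{n\Lambda\ell}+\Lambda\ell\big).$$

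**Proof** Let $\mathcal F_k$ be generated by the first $k$ pairs. Let $d_k$ and $d_k^a$ be the Doob martingale differences of $F$ and $u_a(N_a)$, and put
$$V=\sum_k\mathbf E\{d_k^2\mid\mathcal F_{k-1}\},\qquad v_k^a=\mathbf E\{(d_k^a)^2\mid\mathcal F_{k-1}\},\qquad V_a=\sum_kv_k^a.$$

*Step 1: comparing the martingales.* The differences vanish for $k=n$. Fix $k<n$ and put $s=n-k+1$. Choose $l$ independently and uniformly from $\{k,\dots,n\}$, and let $\rho=\{k,l\}$, read as the identity if $l=k$.

Given $\mathcal F_k$, applying $\rho$ makes the last $s$ column labels a uniform arrangement, independent of the row labels. The law of the resulting table does not depend on the order of the last $s$ row labels. Hence $\mathbf E\{F\circ\rho\mid\mathcal F_k\}=\mathbf E\{F\mid\mathcal F_{k-1}\}$, that is,
$$d_k=-\mathbf E\{\nabla_\rho F\mid\mathcal F_k\}.$$
The same argument applies to $u_a(N_a)$.

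For $a=(i,j)$ let
$$\chi_a=-\nabla_\rho N_a=(\mathbf 1\{I_k=i\}-\mathbf 1\{I_l=i\})(\mathbf 1\{J_k=j\}-\mathbf 1\{J_l=j\}).$$
If $\chi_a\ne0$, then $\nabla_\rho u_a(N_a)=-\chi_a\Delta u_a(y)$, where $y$ is the count of $a$ outside positions $k,l$. In that case these two positions use exactly one row label $i$ and one column label $j$. So, on $\{\chi_a\neq0\}$, the conditional mean of $\Delta u_a(y)$ given $(\mathcal F_k,l,I_l,J_l)$ is an $\mathcal F_{k-1}$-measurable number $\theta_a\in[0,1]$. It follows that
$$d_k^a=\theta_a\mathbf E\{\chi_a\mid\mathcal F_k\},\qquad |d_k|\le1+\mathbf E\Big\{\sum_a\lambda_a\theta_a|\chi_a|\ \Big|\ \mathcal F_k\Big\}\le4\Lambda.$$

Let $p$ and $q$ be the proportions of $i$ and $j$ among the last $s$ labels. Direct calculation gives
$$\mathbf E\{\chi_a\mid\mathcal F_k\}=\frac s{s-1}(\mathbf 1\{I_k=i\}-p)(\mathbf 1\{J_k=j\}-q),$$
$$\mathbf E\{\chi_a^2\mid\mathcal F_{k-1}\}=\frac{4s}{s-1}\,p(1-p)q(1-q).$$
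Thus $\theta_a^2\,\mathbf E\{\chi_a^2\mid\mathcal F_{k-1}\}\le4v_k^a$. At most four of the $\chi_a$ are nonzero, so the Cauchy–Schwarz inequality yields
$$V\le2n+32\sum_a\lambda_a^2V_a. \tag{13}$$

*Step 2: bounding $V$ on $E$.* For every $k$,
$$\mathbf E\Big\{\sum_{k'\ge k}v_{k'}^a\ \Big|\ \mathcal F_{k-1}\Big\}=\operatorname{var}(u_a(N_a)\mid\mathcal F_{k-1})\le\tfrac14.$$
For an integer $b\ge1$, bound $V_a^b$ by $b!\sum_{k_1\le\dots\le k_b}v^a_{k_1}\cdots v^a_{k_b}$ and sum out the last index repeatedly. This gives $\mathbf EV_a^b\le b!\,4^{-b}$, the energy inequality (see Garsia, 1973). Hence $\mathbf Ee^{2V_a}\le2$.

The variable $V_a$ depends only on the sequence $(\mathbf 1\{I_k=i\},\mathbf 1\{J_k=j\})_{k\le n}$. Given the table, this sequence is a uniform arrangement of a multiset determined by $N_a$. So $\zeta_a=\mathbf E\{V_a\mid\text{table}\}$ is a function of $N_a$ alone, and $\mathbf Ee^{2\zeta_a}\le2$.

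For positive functions $G_a$ of $N_a$, we claim that
$$\mathbf E\prod_aG_a^{1/4}\le\prod_a(\mathbf EG_a)^{1/4}. \tag{14}$$
We use the semigroup argument of Carlen, Lieb and Loss (2006) and Barthe et al. (2011). By (11), $G_{a,t}=e^{t\mathcal A}G_a$ is a positive function of $N_a$, and it tends to $\mathbf EG_a$ as $t\to\infty$. Put $Z_t=\prod_aG_{a,t}^{1/4}$. The arithmetic-geometric mean inequality, applied to the four cells changed by a swap, gives
$$\partial_tZ_t=\frac{Z_t}n\sum_\tau\frac14\sum_a\Big(\frac{G_{a,t}\circ\tau}{G_{a,t}}-1\Big)\ge\mathcal AZ_t .$$
As $\mathbf E\mathcal AZ_t=0$, the mean $\mathbf EZ_t$ is nondecreasing, which proves (14).

Take $G_a=\exp(2\lambda_a^2\zeta_a/\Lambda^2)$, so that $\mathbf EG_a\le2^{\lambda_a^2/\Lambda^2}$. For any variable $Z$, Jensen's inequality gives $\mathbf E\{Z\mid E\}\le\ell-1+\ln\mathbf Ee^Z$. Since $E$ is determined by the table, (14) yields
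$$\mathbf E\Big\{\sum_a\lambda_a^2V_a\ \Big|\ E\Big\}=\mathbf E\Big\{\sum_a\lambda_a^2\zeta_a\ \Big|\ E\Big\}\le2\Lambda^2\ell+\sum_a\lambda_a^2 .$$
With $\sum_a\lambda_a^2\le n\Lambda$ and (13), we get $\mathbf E\{V\mid E\}\le K(n\Lambda+\Lambda^2\ell)$.

*Step 3: exponential moments.* Let $0<t\le1/(4\Lambda)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the usual exponential supermartingale (Freedman, 1975), taken with both signs, gives
$$\mathbf E\exp(t|F-\mathbf EF|-t^2V)\le2.$$
Therefore $\mathbf E\{|F-\mathbf EF|\mid E\}\le\ell/t+t\,\mathbf E\{V\mid E\}$. Choose $t=\frac14\sqrt{\ell/(n\Lambda+\Lambda^2\ell)}$. ■

Now let $f_a(y)=|y-\lambda_a|$ and $W=n(L_n-\bar L_n)$. By irreducibility of (11), there is a function $h_a$ with $-\mathcal Ah_a=f_a-\mathbf Ef_a(N_a)$. Put $H=\sum_ah_a(N_a)$, so that $-\mathcal AH=W$, and define
$$\Gamma=\frac1{2n}\sum_\tau\nabla_\tau H\,\nabla_\tau W,\qquad \Gamma^*=\frac1{2n}\sum_\tau|\nabla_\tau H|\,\nabla_\tau W .$$
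Both are functions of the table. By (10), $\mathbf E\Gamma=n\sigma_n^2$, and by antisymmetry $\mathbf E\Gamma^*=0$. The use of $\Gamma^*$ to control jumps is due to Shao and Zhang (2019) and Zhang (2021).

**Lemma 9** *We have $|\nabla_\tau H|\le4$ and $|\nabla_\tau W|\le4$. Moreover, $\Gamma/64$ and $\Gamma^*/64$ satisfy the hypothesis of Lemma 8.*

**Proof** Fix a cell and drop its index. Second differences are set to zero when they involve a point outside the range of the count. With $z=\Delta^2h$, differencing the equation for $h$ once and then twice gives
$$\Delta h(y)-\beta(y+1)z(y)+\gamma(y)z(y-1)=\Delta f(y), \tag{15}$$
$$(2-\tfrac2n)z(y)+\beta(y+2)\big(z(y)-z(y+1)\big)+\gamma(y)\big(z(y)-z(y-1)\big)=\Delta^2f(y).$$
In both equations, terms that leave the range have coefficient zero. Evaluating (15) at a maximum and at a minimum of $\Delta h$ shows that $|\Delta h|\le1$. Evaluating the second equation at a minimum of $z$ shows that $z\ge0$. So $h$, like $f$, is convex and 1-Lipschitz, which proves the first claim.

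Let $u$ vanish at the left end of the range and satisfy
$$\Delta u(y)=\frac18\sum_{\varphi\in\{f,h\}}\big(\Delta^2\varphi(y)+\Delta^2\varphi(y-1)\big).$$
Then $u$ is nondecreasing with values in $[0,1]$. By (15), $\gamma(y)z(y-1)\le\lambda z(y)+2$. Also $\Delta^2f(y-1)\le2$, and this difference vanishes unless $|y-\lambda|<1$, in which case $\gamma(y)\le\lambda+1$. Hence
$$\sum_{\varphi\in\{f,h\}}\big(\beta(y+1)\Delta^2\varphi(y)+\gamma(y)\Delta^2\varphi(y-1)\big)\le4+16\lambda\,\Delta u(y). \tag{16}$$

Let $F$ be $\Gamma$ or $\Gamma^*$, and fix a swap $\rho$. Each summand in the definition of $F$ is at most 16 in absolute value, and is 4-Lipschitz in each of $\nabla_\tau H$ and $\nabla_\tau W$. The fewer than $2n$ swaps $\tau$ that meet $\rho$ therefore contribute at most 32 to $|\nabla_\rho F|$.

If $\tau$ is disjoint from $\rho$, then $\nabla_\rho\nabla_\tau\varphi(N_a)=0$ unless both swaps change $N_a$. Suppose $\rho$ moves $N_a$ between $y$ and $y+1$. The other $n-2$ positions have margins $r-1,r'-1$ and count $y$. So exactly $n\beta(y+1)$ disjoint swaps raise $N_a$, and each gives $|\nabla_\rho\nabla_\tau\varphi(N_a)|=\Delta^2\varphi(y)$. Exactly $n\gamma(y)$ lower it, and each gives $\Delta^2\varphi(y-1)$. Applying (16) to the at most four cells changed by $\rho$, we find
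$$|\nabla_\rho F|\le64+32\sum_a\lambda_a|\nabla_\rho u_a(N_a)|.\qquad■$$

In particular $|\Gamma|\le4n$, so $\sigma_n\le2$.

We can now prove the theorem, and may assume $\delta\le1$. Write $U=U_n$ and
$$S(y)=\mathbf P\{U>y\},\qquad T(y)=\mathbf E(U-y)_+,\qquad G(y)=\mathbf E\{U(U-y)_+\},\qquad D=G-S.$$
For a standard normal variable, $D$ would vanish.

With $E=\{U>y\}$, we have pointwise
$$0\le\nabla_\tau(U-y)_+-\mathbf 1_E\nabla_\tau U\le\nabla_\tau U\,\nabla_\tau\mathbf 1_E .$$
Since $\tau$ is a measure-preserving involution,
$$\mathbf E\{|\nabla_\tau H|\nabla_\tau U\,\nabla_\tau\mathbf 1_E\}=-2\,\mathbf E\{|\nabla_\tau H|\nabla_\tau U\,\mathbf 1_E\}.$$
Thus (10), with $F=H$ and $F'=(U-y)_+$, gives
$$n\sigma_n^2|D(y)|\le\mathbf E\big\{(|\Gamma-\mathbf E\Gamma|+2|\Gamma^*|)\mathbf 1_E\big\}.$$
Apply Lemmas 8 and 9, and note that $\Lambda/(n\sigma_n^2)\le4\delta^2$. For all real $y$ we obtain
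$$|D(y)|\le\omega(S(y)),\qquad \omega(s)=Ks\Big(\delta\sqrt{\ln(e/s)}+\delta^2\ln(e/s)\Big),\quad\omega(0)=0. \tag{17}$$
The function $\omega$ is nondecreasing on $[0,1]$, and $\omega(s)\le K\delta\sqrt s$. Replacing $(H,W)$ by $(-H,-W)$ gives (17) for $-U$ as well.

It remains to integrate (17). Let $\Psi=1-\Phi$, and let
$$M(y)=\frac{\Psi(y)}{\Phi'(y)}=\int_0^\infty e^{-yt-t^2/2}\,dt$$
be the Mills ratio. It satisfies $M''=(1+y^2)M-y>0$ and $\int_0^\infty M''=1$, and $M(y)\le K/(1+y)$ for $y\ge0$.

Define the continuous function $R=(T+yG)/\Phi'$. Outside a finite set we have $T'=-S$ and $G'=-T-yS$, and hence
$$R'=(1+y^2)D/\Phi',\qquad (G-\Psi R)'=-M''D .$$
Both $G$ and $R$ vanish for large $y$. Integrating the second identity over $[y,\infty)$ and using (17), we get
$$|S(y)-\Psi(y)R(y)|\le2\,\omega(S(y))\qquad(y\ge0). \tag{18}$$

Since $\mathbf EU=0$, the value $R(0)=\mathbf EU_+/\Phi'(0)$ is the same for $U$ and $-U$. By (18), both $\mathbf P\{U>0\}$ and $\mathbf P\{U<0\}$ are within $K\delta$ of $R(0)/2$. Also $\mathbf P\{U=0\}=D(0)-D(0-)\le K\delta$. Hence $|R(0)-1|\le K\delta$.

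Suppose now that $K_0\delta(1+x)\le1$ with $K_0$ large. The constants $K$ below do not depend on $K_0$. Let $x_1$ be the largest point of $[0,x]$ such that $R>0$ and $|\ln R(y)|\le(1+y)^2$ throughout $[0,x_1]$.

On this interval (18) gives $\Psi R\le K\sqrt S$, so $\ln(e/S)\le K(1+y)^2$. Consequently $\omega(S)\le K\delta(1+y)S\le S/4$. By (18) again, and the formula for $R'$,
$$\Big|\ln\frac S{\Psi R}\Big|\le K\delta(1+y),\qquad \Big|\frac{R'}R\Big|\le(1+y^2)M\,\frac{\omega(S)}{\Psi R}\le K\delta(1+y)^2 .$$
Integration gives $|\ln R(x_1)|\le K\delta(1+x_1)^3\le\frac12(1+x_1)^2$. By continuity $x_1=x$. Adding the bounds on $\ln R$ and $\ln(S/(\Psi R))$ at $x$ proves (9). The same argument applies to $-U$. ■

## Appendix B. Proof of Proposition 5

We work under $\mathbf P_*$ until part (iii).

### B.1 An exact variance formula

The operator (11) is self-adjoint and does not raise the degree of a polynomial. Its eigenfunctions are therefore the orthonormal polynomials $\pi_{a,k}$ of $N_a$, which we take with positive leading coefficient. These are the Hahn polynomials of the Bernoulli–Laplace model (see Diaconis and Shahshahani, 1987).

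The eigenvalues are $-k(n+1-k)/n$ for $0\le k\le\min(r,r',n-r,n-r')$. They are distinct and do not depend on the cell. So polynomials of different degrees are orthogonal even when they belong to different cells.

Write $(y)_k$ for the falling factorial. For $i\ne i'$,
$$\mathbf E\{(N_{ij})_k\mid\text{row }i'\}=\frac{(r_i)_k}{(n-r_{i'})_k}\,(r'_j-N_{i'j})_k .$$
Conditioning thus does not raise degrees, in either direction. It must therefore send $\pi_{ij,k}(N_{ij})$ to a multiple of $\pi_{i'j,k}(N_{i'j})$, and conversely with the same multiple. Comparing leading coefficients in the two directions identifies this multiple as
$$R_k(i,i')=(-1)^kt_{ik}t_{i'k},\qquad t_{ik}=\sqrt{(r_i)_k/(n-r_i)_k}.$$

Put $R_k(i,i)=1$, index $R_k$ by the rows with $k\le\min(r_i,n-r_i)$, and define $R'_k$ likewise for the columns. Conditioning first on a row and then on a column gives
$$\mathbf E\{\pi_{ij,k}(N_{ij})\,\pi_{i'j',k}(N_{i'j'})\}=R_k(i,i')R'_k(j,j').$$
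Let $\mathbf f_k$ be the vector of coefficients $f_{a,k}=\mathbf E\{f_a(N_a)\pi_{a,k}(N_a)\}$. Then
$$n\sigma_n^2=\sum_{k\ge1}\mathbf f_k^\top(R_k\otimes R'_k)\,\mathbf f_k, \tag{19}$$
and each term is nonnegative, being a variance.

Call a cell *regular* if $2\le r,r'\le n-2$. The count $N$ of a cell has variance
$$v=\frac{rr'(n-r)(n-r')}{n^2(n-1)}\le\lambda,$$
and $v\le1/4$ if the cell is not regular. For a regular cell, let $N'$ be hypergeometric with parameters $(n-2,r-1,r'-1)$, mean $\lambda'$ and variance $v'$. Direct calculation gives
$$v'\ge\frac v{16},\qquad \beta(y)\mathbf P\{N=y\}=v\,\mathbf P\{N'=y\},$$
$$z_0:=2(\lambda'-\lambda)+1=\frac{(n-2r)(n-2r')}{n(n-2)}\in[-1,1].$$
So (10) becomes $-\mathbf E\{\tilde\varphi(N)\mathcal A\varphi(N)\}=v\,\mathbf E\{\Delta\varphi(N')\Delta\tilde\varphi(N')\}$. In particular, the monic orthogonal polynomial of degree two has first difference $2(y-\lambda')$. We deduce that
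$$f_{a,1}=\sqrt v\;\mathbf E\Delta f(N'),\qquad f_{a,2}=\sqrt{\frac v{(2-2/n)v'}}\;\operatorname{cov}(\Delta f(N'),N'). \tag{20}$$
Here $\Delta f(y)$ equals $2(y-\lambda)+1$ truncated to $[-1,1]$.

### B.2 The three estimates

(i) The bound $\sigma_n\le2$ was proved after Lemma 9. We may therefore assume $p_{\max},q_{\max}\le1/2$. Then $t_{ik}^2\le(2p_i)^k$. In operator norm, $\|R_1\|\le3$ and $\|R_k-\mathrm{Id}\|\le4p_{\max}$ for $k\ge2$, and similarly for $R'_k$. By (19),
$$n\sigma_n^2=\big(1+O(p_{\max}+q_{\max})\big)\sum_a\operatorname{var}f_a(N_a)+O\Big(\sum_af_{a,1}^2\Big).$$

Always $f_{a,1}^2\le v_a$. If $v_a\ge1$, then (20), $|\lambda'-\lambda|\le1$ and the classical Berry–Esseen theorem for $N'$ give $|f_{a,1}|\le K$. So $f_{a,1}^2\le K\sqrt{v_a}$ in all cases. By (6), $\operatorname{var}f_a(N_a)=(1-2/\pi)v_a+O(\sqrt{v_a})$. The claim now follows from
$$\sum_av_a=n\big(1+O(p_{\max}+q_{\max})\big),\qquad \sum_a\sqrt{v_a}\le\sqrt{nmm'}.$$

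(ii) By (20), $\mathbf f_2$ has nonnegative entries, as do $R_2$ and $R'_2$. So (19) gives $n\sigma_n^2\ge\sum_af_{a,2}^2$, where the sum runs over regular cells.

For such a cell, $(y-\lambda')(\Delta f(y)-z_0)\ge0$ for all $y$. On at least one side of $\lambda'$ we also have $|\Delta f(y)-z_0|\ge\min(|y-\lambda'|,1)$. Let $\xi$ be the positive or negative part of $N'-\lambda'$, according to that side. Jensen's inequality gives
$$\operatorname{cov}(\Delta f(N'),N')\ge\mathbf E\frac{\xi^2}{1+\xi}\ge\frac{(\mathbf E\xi)^2}{1+\mathbf E\xi}.$$
As $N'$ is a Bernoulli sum, $\mathbf E(N'-\lambda')^4\le v'+3v'^2$. Hölder's inequality then yields $2\mathbf E\xi=\mathbf E|N'-\lambda'|\ge v'/\sqrt{1+3v'}$. By (20),
$$f_{a,2}^2\ge v_a\min(v_a,1)^3/K .$$

A row with $r_i\in\{0,1,n-1,n\}$ has $p_i(1-p_i)\le1/n$, and the same holds for columns. The variances of the regular cells therefore sum to at least
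$$n(1-p_{\max}-m/n)(1-q_{\max}-m'/n)\ge\eta^2n.$$
Cells with $v_a<\eta^3/2$ contribute at most $\eta^2n/2$ to this sum. The remaining cells give $\sigma_n^2\ge\eta^{11}/K$.

(iii) Let $\psi(r,r')=\mathbf E|N-\lambda|$ for a cell with margins $r,r'$, so that $n\bar L_n=\sum_{i,j}\psi(r_i,r'_j)$. Put $q=r'/n$, and view $N$ as the number of successes in $r\ge1$ draws without replacement. Delete one draw at random, and let $\xi$ be its success indicator.

The deletion subtracts $\xi-q$ from $N-\lambda$, so $|\psi(r,r')-\psi(r-1,r')|\le2q$. It can change the sign of $N-\lambda$ only if $|N-\lambda|\le1$. Since $\mathbf E\{\xi\mid N\}=N/r$, we also have, for $r,r'\le n/2$,
$$r\,|\psi(r,r')-\psi(r-1,r')|\le\mathbf E|N-\lambda|+2\,\mathbf E\big\{(N+\lambda)\mathbf 1\{|N-\lambda|\le1\}\big\}\le K\sqrt\lambda .$$
The last step is immediate if $\lambda\le1$. Otherwise it follows from $v\ge\lambda/4$ and the Berry–Esseen theorem.

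Under $\mathcal H_0$, $n\bar L_n$ is a function of $2n$ independent labels. Let $\Theta$ be the change in $\sum_{i,j}\psi(r_i,r'_j)$ when $I_1$ is omitted from the row totals. Then $|\Theta|\le2$. On the event $\{p_{\max},q_{\max}\le1/2\}$, whose probability tends to one by (4),
$$\mathbf E\{|\Theta|\mid\text{margins}\}\le\frac Kn\sum_{i,j}\sqrt{\lambda_{ij}}\le K\sqrt{mm'/n}.$$
Thus $\mathbf E\Theta^2\to0$ by (3), and the same holds for a column label. The Efron–Stein inequality gives $\operatorname{var}(n\bar L_n)=o(n)$. Since $\mathbf E\bar L_n=\mathbf EL_n$, the claim follows. ■
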